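# A short proof of variational posterior concentration for nonlinear Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sulem, Rivoirard and Rousseau gave conditions under which variational posteriors in the nonlinear multivariate Hawkes model concentrate in the $L_1$-norm of the parameter. Their proof rests on a renewal decomposition of the process, on tests for a random distance, and on a second deviation argument that returns to the $L_1$-norm. We give a short, self-contained proof that needs none of these. Multiplying two tilted likelihood ratios bounds the variational mean of finitely many linear functionals of the intensity. The parameter is then read off from these functionals, path by path, at the times when the memory window holds at most one event. We also make explicit two conventions on which the statement depends, and show by counterexamples that it is false without them.

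## 1 Introduction

The Hawkes process (Hawkes, 1971; Brémaud and Massoulié, 1996) describes events of $K$ types that excite or inhibit one another. In its nonlinear version with memory $A>0$, the component $N^k$ of $N=(N^1,\dots,N^K)$ has conditional intensity

$$
\lambda^k_t(f)=\phi_k\Big(\nu_k+\sum_{l=1}^K (h_{lk}\star N^l)_t\Big),\qquad (g\star N^l)_t:=\int_{[t-A,t)}g(t-s)\,dN^l_s. \tag{1}
$$

The link functions $\phi_k$ are known, and $f=(\nu,h)$ is estimated from one trajectory observed up to time $T$. Since the posterior is costly to compute, it is often replaced by its Kullback–Leibler projection on a tractable family. The main theorem of Sulem, Rivoirard and Rousseau (2022, Section 4.1), hereafter SRR, gives the $L_1$-concentration rate of this projection.

The proof in SRR builds on the analysis of the exact posterior by Sulem et al. (2024), which extends Donnet et al. (2020) using the renewal theory of Costa et al. (2020). That analysis cuts the trajectory into independent excursions, bounds the evidence from below, and constructs tests for a random distance defined on the excursions. It then converts this distance into the $L_1$-norm by a Bernstein inequality under each alternative $f$. Duverger and Rousseau (2026) follow the same route for their $L_1$ rate.

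The closest earlier argument is that of Rousseau et al. (2025, Theorem 2.10), for the exact posterior in the linear model. After a testing step, they compare the empirical and parameter distances on time blocks containing zero or one event. They count these blocks through the cluster representation, losing a logarithmic factor. We use blocks of the same kind.

Our other ingredients also have a history.

- Weighting by signs is the Scheffé-set device of Yatracos (1985). It appears in the point-process tests of Donnet et al. (2017, 2020).
- Bounding posterior means by a change of measure comes from Zhang (2006) and Catoni (2007). For variational posteriors, see Alquier and Ridgway (2020), Zhang and Gao (2020) and Ray and Szabó (2022).
- Ohn and Lin (2024) observed that a condition on the variational family can replace the prior mass condition.

This paper makes two contributions.

- We prove the theorem of SRR from textbook facts, in four short lemmas and a pathwise computation. There are no tests, excursions, Bernstein inequalities or lower bounds on the evidence, and every expectation is taken under the true law. The step that replaces testing is Lemma 7.
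- We identify two conventions that the statement needs: a common inverse-Lipschitz constant on the parameter space, and a fixed prior with a rate that has no unbounded upward jumps. We show that neither can be omitted.

**Outline.** Section 2 sets up the model. Section 3 states the theorem and comments on it, and Section 4 concludes. The proof is in Appendix A and the counterexamples are in Appendix B.

**Notations.** We write $[K]=\{1,\dots,K\}$, $h^\pm$ for positive and negative parts, and $Q[g]=\int g\,dQ$. The number of events of all types in a set $B$ is $N(B)$, and $X_t=N[t-A,t)$ is the number in the memory window. Covering numbers are denoted $\mathcal N(u,\mathcal H,d)$, and $\|S\|$ is the spectral norm of a matrix $S$. The letter $C$ stands for constants that do not depend on $T$ or $f$.

## 2 Bayesian and variational inference for Hawkes processes

### 2.1 The model and the posterior

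We observe on $[-A,T]$ a process with intensity (1) and parameter $f_0=(\nu^0,h^0)$, whose components never jump together. As in SRR, $\mathbb P_0$ and $\mathbb E_0$ are conditional on the finitely many events in $[-A,0]$. Constants may depend on these events. For a positive predictable process $\mu=(\mu^k)_k$, set

$$
L_T(\mu)=\sum_{k}\Big(\int_0^T\log\mu^k_t\,dN^k_t-\int_0^T\mu^k_t\,dt\Big),\qquad \ell_T(f)=L_T(\lambda(f))-L_T(\lambda(f_0)).
$$

A prior $\Pi$ yields the posterior

$$
d\Pi(f|N)=D_T^{-1}e^{\ell_T(f)}\,d\Pi(f),\qquad D_T=\Pi[e^{\ell_T}].
$$

### 2.2 The variational posterior

Given a family $\mathcal V$ of distributions, which may depend on $T$, the variational posterior is

$$
\hat Q=\arg\min_{Q\in\mathcal V}KL\big(Q\,\|\,\Pi(\cdot|N)\big).
$$

As usual, we take for granted that a measurable minimiser is given.

## 3 Concentration of the variational posterior

### 3.1 Assumptions

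The links $\phi_k:\mathbb R\to\mathbb R_+$ are non-decreasing and $L$-Lipschitz. We consider two stability conditions.

**(C1)** The matrix $S^+=(L\|h^+_{lk}\|_1)_{l,k}$ satisfies $\|S^+\|<1$.

**(C2)** Every $\phi_k$ is bounded.

**Assumption 1.** There are $\gamma,L'>0$ such that each $\phi_k$ is injective, with $L'$-Lipschitz inverse, on

$$
I_k(f)=\big(\nu_k-\max_l\|h^-_{lk}\|_\infty-\gamma,\ \nu_k+\max_l\|h^+_{lk}\|_\infty+\gamma\big).
$$

In addition, one of the following holds:

- (i) $\inf\phi_k>0$ for all $k$;
- (ii) for all $k$, $\phi_k>0$ and both $\sqrt{\phi_k}$ and $\log\phi_k$ are Lipschitz.

In either case, the functions $\log\phi_k$ are $L_1$-Lipschitz for some $L_1$. Put $\kappa_T=10$ in case (i) and $\kappa_T=10\log T$ in case (ii).

Let $\mathcal H$ be the set of arrays $h=(h_{lk})$ of bounded functions on $[0,A]$ for which (C1) or (C2) holds. Let $\mathcal F$ be the set of $f\in(0,\infty)^K\times\mathcal H$ satisfying Assumption 1. Define

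$$
\|f-f_0\|_1=\sum_k|\nu_k-\nu_k^0|+\sum_{l,k}\|h_{lk}-h^0_{lk}\|_1,
$$

$$
B_\infty(\epsilon)=\{f\in\mathcal F:\ 0\le\nu_k-\nu^0_k\le\epsilon,\ \ 0\le h_{lk}-h^0_{lk}\le\epsilon\ \text{ for all }l,k\}.
$$

Two points are not spelled out in SRR. We read them as follows, where $\epsilon_T$ is the rate in the theorem below.

**(R1)** The constant $L'$ is the same for $f_0$ and for all $f\in\mathcal F$.

**(R2)** The prior does not depend on $T$, and $\epsilon_{T+1}=O(\epsilon_T)$.

The first reading agrees with the comment in SRR that the sigmoid link satisfies the assumption on bounded parameter spaces. The condition on $\epsilon_T$ holds for every non-increasing rate and for every rate $T^{-a}(\log T)^b$.

### 3.2 Concentration rate

**Theorem 2.** *Let $f_0\in\mathcal F$. Let $\epsilon_T>0$ satisfy $\epsilon_T=o(1/\sqrt{\kappa_T})$ and $\log^3T=O(T\epsilon_T^2)$. Let $\Pi$ be a prior and $\mathcal V$ a variational family on $\mathcal F$, with the conventions (R1) and (R2). Suppose that there are $c_1,\zeta_0,x_0>0$ such that the following hold for large $T$.*

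**(A0)** $\Pi(B_\infty(\epsilon_T))\ge e^{-c_1T\epsilon_T^2}$.

**(A1)** *Some $\mathcal H_T\subset\mathcal H$ satisfies*

$$
\Pi(h\notin\mathcal H_T)=o\big(e^{-(\kappa_T+c_1)T\epsilon_T^2}\big),\qquad \log\mathcal N(\zeta_0\epsilon_T,\mathcal H_T,\|\cdot\|_1)\le x_0T\epsilon_T^2.
$$

**(A2)** *Some $Q\in\mathcal V$ supported in $B_\infty(\epsilon_T)$ satisfies $KL(Q\|\Pi)=O(\kappa_TT\epsilon_T^2)$.*

*Then, for every $M_T\to\infty$,*

$$
\mathbb E_0\Big[\hat Q\big(\|f-f_0\|_1>M_T\sqrt{\kappa_T}\,\epsilon_T\big)\Big]\longrightarrow0 .
$$

The proof is in Appendix A. From now on we write

$$
\bar\epsilon_T=\sqrt{\kappa_T}\,\epsilon_T,\qquad b_T=T\bar\epsilon_T^2,
$$

so that $\bar\epsilon_T\to0$ and $b_T\to\infty$.

The conventions are not a limitation of the method, as the next result shows. It is proved in Appendix B.

**Proposition 3.** *Theorem 2 becomes false if (R1), or either half of (R2), is omitted.*

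Some comments are in order.

First, each convention is used once. Without (R1), the proof gives the same rate with $\|h_{lk}-h^0_{lk}\|_1$ replaced by $\int_0^A\min(|h_{lk}-h^0_{lk}|,\gamma)$, where $\gamma$ is the margin of $f_0$. Convention (R2) serves only to deduce the following condition from (A1).

**(A1′)** For every $B>1$ there are $\zeta,x>0$ and sets $\mathcal H'_T$ such that, for large $T$,

$$
\Pi(h\notin\mathcal H'_T)\le e^{-Bb_T},\qquad \log\mathcal N(\zeta\bar\epsilon_T,\mathcal H'_T,\|\cdot\|_1)\le xb_T .
$$

With (A1′) in place of (A1), the theorem therefore holds without (R2).

Second, the proof does not use (A0), and it works equally with $1$ in place of $\kappa_T$. Hence the factor $\sqrt{\kappa_T}$ can be removed from the rate whenever $KL(Q\|\Pi)=O(T\epsilon_T^2)$. The support condition in (A2) enters only through $|\nu_k-\nu_k^0|+\|h_{lk}-h^0_{lk}\|_2\le C\epsilon_T$. The variant of SRR with $L_2$-neighbourhoods thus follows too, without its $\log\log T$ factor.

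Third, the events in $[-A,0]$ are arbitrary. By dominated convergence, the conclusion also holds after averaging over any law for them, in particular the stationary one.

## 4 Discussion

The proof uses two properties of the observed process: a second-moment bound, and a number of isolated events proportional to $T$. Since the comparison of distances is pathwise, the second property is needed only under $\mathbb P_0$ and only with probability close to one. Chebyshev's inequality is then enough, and the stability of the alternatives $f\neq f_0$ plays no role.

Isolated events become exponentially rare as $K$ grows. The argument is therefore designed for fixed $K$, which is the setting of SRR.

## Appendix A. Proofs

Write $\lambda^k_t=\lambda^k_t(f_0)$. We use the following standard facts.

**(F1)** If $\mu$ is positive and predictable with locally bounded paths, then $\mathbb E_0\,e^{L_T(\mu)-L_T(\lambda)}\le1$. Indeed, the likelihood ratio is a non-negative local martingale (Brémaud, 1981, Chapter VI). In particular, $0<D_T<\infty$ almost surely.

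**(F2)** Let $H$ be predictable with $\mathbb E_0\int_0^T|H_t|\lambda^k_t\,dt<\infty$. Then $\int_0^TH_t(dN^k_t-\lambda^k_t\,dt)$ has mean zero and second moment $\mathbb E_0\int_0^TH_t^2\lambda_t^k\,dt$ (Brémaud, 1981, Chapters II–III).

**(F3)** Given the past up to time $a$, the density of seeing exactly one event in $(a,b]$, of type $l$ and at time $s$, is $\lambda^l_s\exp(-\sum_k\int_a^b\lambda^k_t\,dt)$. Here the intensities are evaluated along that path (Daley and Vere-Jones, 2003, Sections 7.2–7.3).

**(F4)** For probability measures $Q,P$ and measurable $g\ge0$, we have $Q[g]\le KL(Q\|P)+\log P[e^g]$. This is the Donsker–Varadhan inequality.

### A.1 Technical lemmas

The first two lemmas concern only the observed process.

**Lemma 4.** *There is $C$ such that, for $T\ge1$, $l\in[K]$ and bounded $g$ on $[0,A]$,*

$$
\mathbb E_0\int_0^T(\lambda^l_t)^2dt\le CT,\qquad \mathbb E_0N[-A,T]\le CT,\qquad \mathbb E_0\int_0^T(g\star N^l)_t^2\,dt\le CT\|g\|_2^2 .
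$$

*Proof.* Let $\tau$ be the minimum of $T$ and the time of the $n$-th event after $0$. Put

$$
\|Z\|_\tau^2=\mathbb E_0\int_0^\tau Z_t^2\,dt,\qquad y^2=\sum_k\|\lambda^k\|_\tau^2 .
$$

The intensities are bounded up to time $\tau$, so $y<\infty$.

Split $dN^l$ into its initial events, the drift $\lambda^l_t\,dt$ on $t>0$, and the martingale $dN^l_t-\lambda^l_t\,dt$ on $t>0$. We bound their contributions to $\|g\star N^l\|_\tau$.

- Each initial event contributes at most $\|g\|_2$.
- The drift contributes at most $\|g\|_1\|\lambda^l\|_\tau$, by Young's convolution inequality.
- By (F2), the square of the martingale contribution is at most

$$
\int_0^T\mathbb E_0\int_0^{t\wedge\tau}g(t-s)^2\lambda^l_s\,ds\,dt\le\|g\|_2^2\,\sqrt T\,y .
$$

Hence

$$
\|g\star N^l\|_\tau\le\|g\|_1\|\lambda^l\|_\tau+\|g\|_2\big(C+T^{1/4}y^{1/2}\big). \tag{2}
$$

Under (C1), apply (2) to the bound $\lambda^k\le\phi_k(\nu^0_k)+L\sum_l(h^0_{lk})^+\star N^l$ and take the Euclidean norm in $k$. This gives

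$$
y\le\|S^+\|\,y+C\big(\sqrt T+T^{1/4}y^{1/2}\big).
$$

Thus $y\le C\sqrt T$, uniformly in $n$. Under (C2), this bound is immediate. Insert it in (2) and in $\mathbb E_0N(0,\tau]\le\sqrt{KT}\,y$, and let $n\to\infty$. ∎

Consider the blocks $(3jA,3(j+1)A]$ for $0\le j<\lfloor T/(3A)\rfloor$. Call an event *isolated* if it lies in the middle third of a block and that block contains no other event. Let $Y_l$ be the number of isolated events of type $l$.

**Lemma 5.** *For every $\eta>0$ there is $c>0$ such that, for large $T$, the event*

$$
\Omega_T=\{N[-A,T]\le cT,\ \ \min_lY_l\ge T/c\}
$$

*has probability at least $1-\eta$.*

*Proof.* By Lemma 4, there is $c_0$ such that $N[-A,T]\le c_0T$ with probability at least $1-\eta/2$. Call a block *calm* if $N(3jA-A,3jA]\le m:=12Ac_0$. These intervals are disjoint. So when $N[-A,T]\le c_0T$, at most $T/(12A)$ blocks are not calm, and for large $T$ at least $T/(6A)$ are calm.

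In a calm block, up to its second event, the total intensity is at most

$$
\Lambda=\sum_k\phi_k\big(\nu^0_k+(m+1)\max_l\|h^0_{lk}\|_\infty\big).
$$

If the first event of a block falls in the middle third, its memory window is empty. By (F3), given the past, a calm block therefore contains an isolated event of type $l$ with probability at least

$$
p=A\,e^{-3A\Lambda}\min_k\phi_k(\nu^0_k)>0 .
$$

The difference between $Y_l$ and the sum, over all blocks, of these conditional probabilities is a sum of at most $T/(3A)$ martingale differences bounded by $1$. By Chebyshev's inequality, it is smaller than $pT/(12A)$ in absolute value with probability tending to one. Take $c=\max(c_0,12A/p)$. ∎

The next two lemmas concern $\hat Q$. They hold under (A2), for large $T$.

**Lemma 6.** *There is $C_0$ such that every measurable function $g\ge0$ of $f$ and of the data satisfies*

$$
\mathbb E_0\hat Q[g]\le C_0b_T+\log\int\mathbb E_0\,e^{\ell_T(f)+g(f)}\,d\Pi(f).
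$$

*Proof.* Take $Q$ from (A2). If $u=\phi_k(x)$ and $v=\phi_k(x')$, then

$$
u\log(u/v)-u+v\le(u-v)\log(u/v)\le LL_1(x-x')^2 .
$$

By (F2) and Lemma 4, every $f\in B_\infty(\epsilon_T)$ therefore satisfies

$$
-\mathbb E_0\ell_T(f)\le LL_1\sum_k\mathbb E_0\int_0^T\Big(\nu_k-\nu^0_k+\sum_l\big((h_{lk}-h^0_{lk})\star N^l\big)_t\Big)^2dt\le CT\epsilon_T^2 . \tag{3}
$$

Lemma 4 and the Cauchy–Schwarz inequality also give the integrability required for (F2) and for Fubini's theorem, uniformly on $B_\infty(\epsilon_T)$.

By (F4) and the minimality of $\hat Q$,

$$
\hat Q[g]\le KL\big(Q\|\Pi(\cdot|N)\big)+\log\frac{\Pi[e^{\ell_T+g}]}{D_T}=KL(Q\|\Pi)-Q[\ell_T]+\log\Pi[e^{\ell_T+g}] .
$$

The evidence $D_T$ has cancelled. Take expectations and use (A2), (3) and Jensen's inequality. ∎

**Lemma 7.** *Let $W$ be a finite set of predictable processes with values in $[-1,1]$, containing $0$. Define*

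$$
\Delta(f)=\max_{k\in[K],\,w\in W}\int_0^Tw_t\big(\lambda^k_t(f)-\lambda^k_t\big)\,dt\ \ge 0 .
$$

*Then $\bar\epsilon_T\,\mathbb E_0\hat Q[\Delta]\le Cb_T+2\log(K|W|)$.*

*Proof.* Let $\theta=\bar\epsilon_T$, which is at most $1/2$ for large $T$. Set

$$
\begin{aligned}
U_{k,w}&=\int_0^T\log(1+\theta w_t)\,dN^k_t-\theta\int_0^Tw_t\lambda^k_t\,dt,\\
V_{k,w}(f)&=\int_0^T\log(1-\theta w_t)\,dN^k_t+\theta\int_0^Tw_t\lambda^k_t(f)\,dt .
\end{aligned}
$$

Apply (F1) to $\lambda$ with its $k$-th coordinate multiplied by $1+\theta w$, and to $\lambda(f)$ with its $k$-th coordinate multiplied by $1-\theta w$. This gives

$$
\mathbb E_0\,e^{U_{k,w}}\le1,\qquad\mathbb E_0\,e^{\ell_T(f)+V_{k,w}(f)}\le1 .
$$

Let $U$ and $V(f)$ be the maxima over $(k,w)$. They are non-negative because $0\in W$. Bound each maximum of exponentials by their sum. Jensen's inequality and Lemma 6 then give, respectively,

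$$
\mathbb E_0U\le\log(K|W|),\qquad\mathbb E_0\hat Q[V]\le C_0b_T+\log(K|W|).
$$

Now add $U_{k,w}$ and $V_{k,w}(f)$. Since $\log(1-\theta^2w_t^2)\ge-2\theta^2$, we obtain

$$
\theta\Delta(f)\le U+V(f)+2\theta^2N(0,T] .
$$

By Lemma 4, the last term has expectation at most $Cb_T$. ∎

### A.2 Proof of Theorem 2

Fix $\eta\in(0,1)$. Throughout, $T$ is large.

**Step 1: the sieve.** We first check (A1′). By (R2), there is $\rho$ with $b_{T+1}\le\rho b_T$. Given $B>1$, let $T'$ be the first of $T+1,T+2,\dots$ with $b_{T'}\ge Bb_T$. Then

$$
Bb_T\le b_{T'}\le\rho Bb_T,\qquad \bar\epsilon_{T'}^2=b_{T'}/T'\le\rho B\,\bar\epsilon_T^2 .
$$

Since the prior is fixed, (A1) at time $T'$ shows that $\mathcal H'_T=\mathcal H_{T'}$ satisfies (A1′).

Take $B=(C_0+1)/\eta$, and apply Lemma 6 to $g=Bb_T\mathbf 1\{h\notin\mathcal H'_T\}$. By (F1) and (A1′), the integral in that lemma is at most $2$. Therefore

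$$
\mathbb E_0\hat Q(h\notin\mathcal H'_T)\le\frac{C_0b_T+\log2}{Bb_T}\le\eta . \tag{4}
$$

**Step 2: the weights.** Take a $\zeta\bar\epsilon_T$-net of $\mathcal H'_T$ with at most $e^{xb_T}$ elements. Let $W$ consist of $0$, the two processes $\pm\mathbf 1\{X_t=0\}$, and the processes

$$
w_t=\mathbf 1\{X_t=1\}\,\big(\operatorname{sgn}(h'_{lk}-h^0_{lk})\star N^l\big)_t,\qquad h'\text{ in the net},\quad l,k\in[K]. \tag{5}
$$

These are predictable and bounded by $1$, and $\log|W|\le Cb_T$. By Lemma 7 and Markov's inequality, there is $C_1$ such that

$$
\mathbb E_0\hat Q(\Delta>C_1T\bar\epsilon_T)\le\eta . \tag{6}
$$

Let $\Omega_T$ and $c$ be given by Lemma 5. It suffices to find a constant $C_2$ such that, on $\Omega_T$,

$$
h\in\mathcal H'_T\ \text{ and }\ \Delta(f)\le C_1T\bar\epsilon_T\quad\Longrightarrow\quad\|f-f_0\|_1\le C_2\bar\epsilon_T . \tag{7}
$$

Indeed, by (4), (6) and Lemma 5, the expectation in the theorem is then at most $3\eta$ as soon as $M_T\ge C_2$, and $\eta$ is arbitrary.

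The rest of the proof is deterministic. Fix a path in $\Omega_T$ and a parameter $f$ satisfying the left side of (7).

**Step 3: empty windows determine $\nu$.** Let $\gamma$ be the margin of $f_0$ in Assumption 1. If $z_0$ is $\nu^0_k$ or a value of $\nu^0_k+h^0_{lk}$, that assumption and the monotonicity of $\phi_k$ give

$$
\min(|z-z_0|,\gamma)\le L'|\phi_k(z)-\phi_k(z_0)|\qquad\text{for all }z\in\mathbb R. \tag{8}
$$

In the last two thirds of a block with an isolated event $s$, we have $X_t=1$ on $(s,s+A]$ and $X_t=0$ elsewhere. So the set $\{t\in(0,T]:X_t=0\}$ has measure at least $AT/c$. On this set, $\lambda^k_t(f)-\lambda^k_t=\phi_k(\nu_k)-\phi_k(\nu^0_k)$. The weights $\pm\mathbf 1\{X_t=0\}$ thus give

$$
\frac{AT}{c}\,|\phi_k(\nu_k)-\phi_k(\nu^0_k)|\le\Delta(f)\le C_1T\bar\epsilon_T .
$$

Since $\bar\epsilon_T\to0$, it follows from (8) that

$$
|\nu_k-\nu^0_k|\le C\bar\epsilon_T<\gamma . \tag{9}
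$$

**Step 4: windows with one event determine $h$.** Fix $l,k$, and choose $h'$ in the net with $\|h-h'\|_1\le\zeta\bar\epsilon_T$. On $(0,A]$, define $\sigma=\operatorname{sgn}(h'_{lk}-h^0_{lk})$ and

$$
\psi=\phi_k(\nu_k+h_{lk})-\phi_k(\nu^0_k+h^0_{lk}),\qquad\tilde\psi=\phi_k(\nu^0_k+h'_{lk})-\phi_k(\nu^0_k+h^0_{lk}).
$$

Monotonicity gives $\sigma\tilde\psi=|\tilde\psi|$. Together with (9), this yields

$$
\sigma\psi\ge|\psi|-2|\psi-\tilde\psi|,\qquad\|\psi-\tilde\psi\|_1\le L\big(A|\nu_k-\nu^0_k|+\zeta\bar\epsilon_T\big)\le C\bar\epsilon_T .
$$

For $u\in(0,A]$, let $n(u)$ be the number of events $s$ of type $l$ with $0<s+u\le T$ and $X_{s+u}=1$. Every isolated event of type $l$ is counted, so $T/c\le n(u)\le cT$. At each such time $t=s+u$, the weight (5) equals $\sigma(u)$, and $\lambda^k_t(f)-\lambda^k_t=\psi(u)$. At all other times the weight vanishes. Hence

$$
\Delta(f)\ge\int_0^A\sigma(u)\psi(u)\,n(u)\,du\ge\frac Tc\|\psi\|_1-2cT\|\psi-\tilde\psi\|_1 ,
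$$

and so $\|\psi\|_1\le C\bar\epsilon_T$. With (8) and (9), this already gives the truncated bound mentioned in Section 3.2.

Finally, by (R1), the map $z\mapsto\phi_k(z)-z/L'$ is non-decreasing on $I_k(f)$ and on $I_k(f_0)$. Both intervals contain $\nu_k$, by (9), so the map is non-decreasing on their union. Therefore $|\nu_k+h_{lk}-\nu^0_k-h^0_{lk}|\le L'|\psi|$, and

$$
\|h_{lk}-h^0_{lk}\|_1\le L'\|\psi\|_1+A|\nu_k-\nu^0_k|\le C\bar\epsilon_T .
$$

Summing this bound and (9) over $l$ and $k$ proves (7), and with it the theorem. ∎

## Appendix B. Proof of Proposition 3

Nothing in this appendix is used in the proof of Theorem 2. In both examples, $A=1$.

### B.1 Without a common constant $L'$

A bounded link hides tall, narrow spikes in $h$. Take $K=1$, $\phi(z)=(1+e^{-z})^{-1}$, $\nu^0=1$, $h^0\equiv1$ and $\epsilon_T=T^{-1/3}$. For $j\ge1$, let

$$
f_j=(1+1/j,\ h^0),\qquad\tilde f_j=\big(1,\ h^0+e^{j}\mathbf 1_{(0,e^{-j}]}\big).
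$$

Each of these parameters satisfies Assumption 1 with its own $L'$. Give $f_j$ and $\tilde f_j$ prior masses proportional to $e^{-j}$. Let $\mathcal V$ contain all distributions, so that $\hat Q$ is the posterior.

Convention (R2) holds. Conditions (A0) and (A2) follow from the atom $f_j$ with $j=\lceil T^{1/3}\rceil$. For (A1), let $\mathcal H_T$ consist of the interaction functions of the atoms with $j\le T$.

For $j=\lceil2\log T\rceil$, the intensities $\lambda(\tilde f_j)$ and $\lambda$ agree outside a predictable set of times of expected measure $O(1/T)$. Both are bounded by $1$. With probability tending to one this set contains no event, so $\ell_T(\tilde f_j)\to0$ in probability. Hence $D_T\ge T^{-3}$ with probability tending to one.

Next, (F1) with $\mu=\sqrt{\lambda(f_j)\lambda}$ reads

$$
\mathbb E_0\exp\Big(\tfrac12\ell_T(f_j)+\tfrac12\int_0^T\big(\sqrt{\lambda_t(f_j)}-\sqrt{\lambda_t}\big)^2dt\Big)\le1 . \tag{10}
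$$

On $\Omega_T$, the empty windows contribute at least $2c'T/j^2$ to the integral, for some $c'>0$. So, for some $c''>0$,

$$
\mathbb E_0\Big[\mathbf 1_{\Omega_T}\Big(\sum_je^{-j+\ell_T(f_j)}\Big)^{1/2}\Big]\le\sum_je^{-j/2-c'T/j^2}\le Ce^{-c''T^{1/3}} .
$$

Since $\eta$ in Lemma 5 is arbitrary, the posterior mass of $\{f_j:j\ge1\}$ tends to zero in probability. Every other atom satisfies $\|\tilde f_j-f_0\|_1=1$, so the conclusion of Theorem 2 fails.

### B.2 Without a fixed prior or a regular rate

We place outside the sieve a mixture that the data cannot distinguish from $f_0$, in the spirit of Barron et al. (1999). The second-moment computation is the classical one for random signs (Ingster and Suslina, 2003).

Take $K=2$, $\phi_k(z)=\min(\max(z,1),3)$, $\nu^0=(2,2)$ and $h^0_{11}\equiv1/2$, with all other $h^0_{lk}$ equal to zero. Then (R1) holds with $L'=1$, and $\kappa_T=10$. The component $N^2$ is a Poisson process of rate $2$, independent of $N^1$.

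Set $a_j=2^{3^j}$ and $T_j=a_j^4$, and let $T\epsilon_T^2=a_j$ for $T_{j-1}<T\le T_j$. Then $\epsilon_T\to0$ and $\log^3T=O(T\epsilon_T^2)$. For $j\ge1$, we modify $f_0$ in two ways.

- The parameter $f_j$ has $\nu_2=2+a_j^{-3/2}$.
- The set $E_j$ consists of the parameters $f_\sigma$, $\sigma\in\{\pm1\}^{a_j^3}$, for which $h_{12}=a_j^{-11/8}\sigma_i$ on the $i$-th of $a_j^3$ equal bins of $[0,1]$.

The prior gives mass $e^{-20a_j}$ to $f_j$, spreads mass $e^{-12a_j}$ uniformly on $E_j$, and puts the rest on $f_0$. Let $\mathcal V$ consist of the distributions carried by a single one of the sets $\{f_j\}$ or $E_j$. Then $\hat Q$ is the posterior conditioned on one of these sets that has the largest posterior mass.

Let $T_{j-1}<T\le T_j$. Condition (A0) holds with $c_1=1$, and (A2) holds with the point mass at $f_j$. For (A1), let $\mathcal H_T$ consist of $h^0$ and the interaction functions in $E_1,\dots,E_{j-1}$. Its log-cardinality is $O(a_{j-1}^3)=O(a_j)$, and its complement has prior mass at most $2e^{-12a_j}$.

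Now let $T=T_j$ and $a=a_j$. We claim that the average $Z$ of $e^{\ell_T}$ over $E_j$ tends to $1$ in probability. Since $N^1$ is dominated by a Poisson process of rate $3$, with probability tending to one

$$
N^1[-1,T]\le4T,\qquad\sup_{0\le t\le T}N^1[t-1,t)\le\log T .
$$

Condition on such a path of $N^1$. Let $H_i(t)$ count its events whose age at time $t$ lies in the $i$-th bin. For large $j$, the intensity of the second component under $f_\sigma$ is $2+a^{-11/8}\sigma^\top H(t)$. The matrix $G=\int_0^TH(t)H(t)^\top dt$ has non-negative entries, and its row sums are at most $4T\log T/a^3=4a\log T$.

The exponential formula for Poisson processes gives $\mathbb E_0[Z|N^1]=1$. For independent uniform sign vectors $\sigma,\sigma'$, it also gives

$$
\mathbb E_0[Z^2|N^1]=\mathbb E_{\sigma,\sigma'}\exp\big(\tfrac12a^{-11/4}\sigma^\top G\sigma'\big)\le\exp\big(2a^{-1/2}\log^2T\big)\longrightarrow1,
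$$

where we used $\cosh z\le e^{z^2/2}$. This proves the claim.

The unnormalised posterior mass of $E_j$ is thus at least $e^{-12a}/2$, with probability tending to one. We compare it with the masses of the other sets.

- By (F1), the sets $\{f_i\}$ with $i\ge j$ and $E_i$ with $i>j$ have total expected unnormalised mass $O(e^{-20a})$.
- For $i<j$ we have $a_i^{-3}\ge1/a$, so (10), applied to the second component, gives $\mathbb E_0\,e^{\ell_T(f_i)/2}\le e^{-a^3/24}$.

By Markov's inequality, with probability tending to one, $\hat Q$ is carried by some $E_i$ with $i\le j$. On such a set,

$$
\|f-f_0\|_1\ge a^{-11/8}=T^{1/32}\epsilon_T .
$$

The conclusion of Theorem 2 therefore fails along $T=T_j$, with $M_T=\log T$. Here $\Pi$ and $\mathcal V$ are fixed, and only the condition $\epsilon_{T+1}=O(\epsilon_T)$ is violated.

If the prior may depend on $T$, keep a single level of this construction, with $a=T^{1/4}$, $\lceil a^3\rceil$ bins and $\mathcal H_T=\{h^0\}$. The same computation gives a counterexample with the decreasing rate $\epsilon_T=T^{-3/8}$. ∎
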